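\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{array,amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ques}[thm]{Question}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\Lk}{Lk}
\DeclareMathOperator{\hdim}{hdim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{The Topology of Open and Closed Convex Codes\\ with Prescribed Codeword Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convex neural code records which neurons fire together when each neuron responds to a convex region, and it determines the homotopy type of the union of these regions. We ask which topology is possible when every nonempty codeword contains at least $k$ of the $n$ neurons, with no restriction on the ambient dimension. For closed convex codes we prove that the reduced Betti numbers $\beta_j$ vanish for $j>n/k-2$ and satisfy
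\[
\sum_{0\le j\le n/k-2}\beta_j\Big/\binom{n/k-1}{j+1}\le 1,
\]
which is sharp whenever $k$ divides $n$. Moreover, closed convex codes with bounded $n/k$ have only finitely many homotopy types. Open convex codes, in contrast, have unbounded Betti numbers already for $n/k\le 9$. We also classify the finite homotopy types that occur when all nonempty codewords have between $k$ and $K$ neurons: a type of homotopy dimension $h$ occurs for an open convex code if and only if $K\ge k+h$, and for a closed convex code if and only if $K\ge k(h+1)$. The smallest case in which these conditions differ accounts for a five-neuron code that Goldrup and Phillipson showed to be open but not closed convex.
\end{abstract}

\section{Introduction}\label{sec:intro}

One aim of the study of neural codes is to learn what the joint activity of a population of neurons says about the outside world. Place cells, discovered by O'Keefe and Dostrovsky \cite{okeefe}, are the standard example. Each place cell fires in a roughly convex region, its \emph{place field}. By the nerve theorem, the groups of cells that fire together determine the homotopy type of the environment covered by the fields, and in particular its holes \cite{cellgroups}.

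The theory depends on whether the fields are taken to be open or closed. Goldrup and Phillipson \cite{gp} called a code \emph{unstable} if it has a realization by open convex sets but none by closed convex sets, and they showed that the smallest unstable codes have five neurons. They noticed that the realizations of their examples contain lines through a common point. They proposed a general criterion for instability, which was later disproved \cite{gambacini}, and they asked which codewords must be added to make their examples closed convex.

Their most symmetric example describes an environment with a hole, in which two or three neurons fire at every location. This suggests several questions. Suppose that the code is redundant, so that every location activates at least $k$ neurons. How much must the number of active neurons vary in order to represent a given space? How many neurons are needed in all? Can a redundant code do better than $k$ identical copies of a code with no redundancy?

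In this paper we answer the first question for every finite homotopy type, for both open and closed convex sets in unrestricted dimension. For the second, we find the exact number of neurons needed for a $j$-dimensional hole. For the third, we show that closed convex codes on $mk$ neurons with redundancy $k$ satisfy exactly the same linear inequalities on Betti numbers as simplicial complexes on $m$ vertices, while open convex codes can do arbitrarily better. Thus the five-neuron example is the first case of a quantitative gap between open and closed convexity that is present in every positive homological degree. The results on closed codes can also be read as dimension-free theorems about finite families of closed convex sets that cover their union $k$ times.

Section \ref{sec:background} contains definitions and earlier results. In Section \ref{sec:structure}, we prove a structure theorem for all closed convex codes. In Section \ref{sec:weights}, we classify homotopy types by codeword weights. Section \ref{sec:neurons} contains the Betti number inequality, a theorem on recovering topology from a random sample of neurons, and the comparison with open codes, which is summarized in Table \ref{table}. Open questions are listed in Section \ref{sec:conclusion}, and three constructions are given in the appendices.

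\section{Background and previous results}\label{sec:background}

We follow the terminology of \cite{neuralring,gp}. A \emph{neural code} on $n\ge1$ neurons is a family $C$ of subsets of $[n]=\{1,\dots,n\}$, called \emph{codewords}. We assume that $\emptyset\in C$ and that each neuron belongs to some codeword. Given sets $U_1,\dots,U_n\subseteq\R^d$, the codeword of a point $y\in\R^d$ is
\[
\tau_y=\{i\in[n]: y\in U_i\},
\]
and the sets \emph{realize} the code $\{\tau_y:y\in\R^d\}$. A code is \emph{open convex} (\emph{closed convex}) if it is realized by open (closed) convex sets in some $\R^d$. It is \emph{unstable} if it is open convex but not closed convex.

The \emph{weight} of a codeword is its size. We say that $C$ has \emph{weights in $[k,K]$}, or \emph{weights at least $k$}, if this holds for all of its nonempty codewords. Throughout, $k$ and $K$ are positive integers. The \emph{$k$-fold repetition} of $C$ replaces each neuron by $k$ identical neurons. This multiplies $n$ and all weights by $k$, and it does not change the sets used in a realization.

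The \emph{simplicial complex} $\Delta(C)$ consists of all subsets of codewords. It is the nerve of every realization of $C$. If the sets $U_i$ are convex, and all open or all closed, then $\Delta(C)$ is homotopy equivalent to $\bigcup_iU_i$ by the nerve theorem (see \cite{nerve}). For a complex $\Delta$, a vertex $\ell$ and a face $\sigma$, we write
\[
\St(\ell)=\{\rho:\rho\cup\{\ell\}\in\Delta\},\qquad
\Lk(\sigma)=\{\rho:\rho\cap\sigma=\emptyset,\ \rho\cup\sigma\in\Delta\}.
\]
We fix an arbitrary field and write $\beta_j$ for the dimension of the \emph{reduced} homology of $\Delta(C)$ in degree $j$. The \emph{homotopy dimension} $\hdim Y$ of a nonempty finite complex $Y$ is the least dimension of a finite simplicial complex homotopy equivalent to $Y$. Allowing finite CW complexes gives the same number \cite[Theorem 2C.5]{hatcher}.

\begin{prop}\label{prop:known} Let $C$ be a neural code.
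\begin{itemize}
\item[1.] If $C$ contains all intersections of its maximal codewords, then $C$ is open convex and closed convex. In particular, this holds if $C$ is a simplicial complex.
\item[2.] If $C$ is open convex, then $\Lk(\sigma)$ is contractible for every $\sigma\in\Delta(C)\setminus C$.
\item[3.] If $C$ is open convex and $C\subseteq C'\subseteq\Delta(C)$, then $C'$ is open convex.
\end{itemize}
\end{prop}

Parts 1 and 3 are from \cite{openclosed}, and Part 2 is from \cite{curtoetal}. It is also shown in \cite{openclosed} that taking closures does not change the code of a \emph{nondegenerate} open convex realization. Our results on closed convex codes therefore apply to such realizations as well.

The first unstable code, $D$, was found in \cite{openclosed}, and the other three codes below are those of \cite{gp}. Maximal codewords are in bold.
\begin{align*}
D&=\{\mathbf{123,234,345,456,156,126},12,23,34,45,56,16,\emptyset\},\\
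C6&=\{\mathbf{123,125,145,234},12,15,23,4,\emptyset\},\\
C10&=\{\mathbf{134,135,234,245,12},13,24,34,1,2,5,\emptyset\},\\
C15&=\{\mathbf{123,234,345,145,125},12,23,34,45,15,\emptyset\}.
\end{align*}
The original proofs choose a point at minimal distance from a segment and then find a closer one. Chan, Johnston, Lent, Ruys de Perez and Shiu \cite{chan} unified these proofs through two general criteria, and found an infinite family of unstable codes. Their main criterion looks for two sets that are forced to be convex but have disconnected intersection. Jeffs \cite{jeffs} used their rigid structures to separate open, closed and nondegenerate embedding dimensions. Part 3 of Proposition \ref{prop:known} fails for closed convex codes \cite{gambacini}. The obstruction that we develop is of a different kind: it is numerical, and it uses the homology of $\Delta(C)$ in every degree.

For $k=1$, our question about Betti numbers has a classical answer, since every complex is a closed convex code. Bj\"orner and Kalai \cite{bk} characterized the Betti vectors of complexes on $m$ vertices. Together with the LYM inequality for antichains, their theorem gives
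\begin{equation}\label{eq:bk}
\sum_{j=0}^{m-2}\beta_j\Big/\binom{m-1}{j+1}\le1 ;
\end{equation}
see also Kozlov \cite{kozlov}. The case $k>1$ cannot be reduced to \eqref{eq:bk} by passing to a small cover. Appendix \ref{app:kneser} gives closed realizations with $n/k=3$ whose unions need arbitrarily many convex subsets to cover them.

\section{The structure of closed convex codes}\label{sec:structure}

\subsection{Boxes}

Let $\tau_0,\dots,\tau_p$ be pairwise disjoint nonempty codewords of $C$. We call the family
\[
B(\tau_0,\dots,\tau_p)=\{\sigma\subseteq\tau_0\cup\dots\cup\tau_p:\ \sigma\cap\tau_a\ne\emptyset\text{ for }a=0,\dots,p\}
\]
a \emph{$p$-box} of $C$, and we call the $\tau_a$ its \emph{blocks}. A family $\F\subseteq2^{[n]}$ \emph{ignores} the neuron $i$ if, for every $\sigma$, we have $\sigma\cup\{i\}\in\F$ exactly when $\sigma\setminus\{i\}\in\F$. It ignores a codeword if it ignores each neuron of that codeword.

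\begin{thm}\label{thm:structure}
Let $C$ be a closed convex code, let $\Delta=\Delta(C)$, and let $\ell$ be any neuron. There is a chain of simplicial complexes
\[
\St(\ell)=\Delta_0\subset\Delta_1\subset\dots\subset\Delta_L=\Delta
\]
in which each step $\Delta_r\setminus\Delta_{r-1}$ either is a box of $C$ or ignores a nonempty codeword of $C$.
\end{thm}

The proof orders the faces by the value of a convex minimization problem. Sweeping a nerve goes back to Wegner \cite{wegner}. It was used in \cite{als,jn} to collapse the nerve when the union is convex, and in \cite{jn} to collapse it onto a star. Bauer and Edelsbrunner \cite{be} grouped the faces of \v{C}ech complexes of point sets by optimality conditions, as we do below. The additional point here is that, for a suitable function, every step is governed by \emph{entire codewords}. No general position assumption is needed.

\begin{proof}
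Take a closed convex realization. After intersecting it with a large closed ball and rescaling, we may assume that $U_1,\dots,U_n$ are nonempty compact subsets of the unit ball of $\R^d$. Put $X=\bigcup_iU_i$ and $d_i(x)=\dist(x,U_i)$, and let $\pi_i(x)$ be the unique point of $U_i$ nearest to $x$. The function $d_i^2$ is convex and differentiable, with gradient $2(x-\pi_i(x))$.

By compactness, there is a $\delta>0$ such that $\max_{i\in\sigma}d_i(x)^2\ge\delta$ for all $x\in\R^d$ and all $\sigma\notin\Delta$. Choose $\mu\ge\lambda>0$ with $\lambda\delta>1$ and $\mu\delta>1+4\lambda$, and define
\[
g_i(x)=|x|^2+\lambda\, d_\ell(x)^2+\mu\, d_i(x)^2 .
\]
For nonempty $\sigma\subseteq[n]$, the function $\max_{i\in\sigma}g_i$ is strictly convex and tends to infinity with $|x|$. Let $x_\sigma$ be its unique minimizer and $f(\sigma)$ its minimum value.

\emph{The function $f$ detects the star and the complex.} If $\sigma\in\St(\ell)$, evaluating at a point of $\bigcap_{i\in\sigma\cup\{\ell\}}U_i$ gives $f(\sigma)\le1$. Otherwise $\sigma\cup\{\ell\}\notin\Delta$, and $f(\sigma)\ge\lambda\delta>1$. If $\sigma\in\Delta$, evaluating at a point of $\bigcap_{i\in\sigma}U_i$ gives $f(\sigma)\le1+4\lambda$. Otherwise $f(\sigma)\ge\mu\delta>1+4\lambda$. Hence $\Delta\setminus\St(\ell)$ is the disjoint union of the nonempty classes
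\[
\F(x,t)=\{\sigma\neq\emptyset:\ x_\sigma=x,\ f(\sigma)=t\},\qquad 1<t\le1+4\lambda .
\]
If $\emptyset\ne\rho\subseteq\sigma$, then $f(\rho)\le\max_{i\in\rho}g_i(x_\sigma)\le f(\sigma)$, and $f(\rho)=f(\sigma)$ forces $x_\rho=x_\sigma$. So if we add the classes to $\St(\ell)$ in order of increasing $t$, breaking ties arbitrarily, every stage is a simplicial complex.

\emph{The shape of a class.} Fix a nonempty class $\F=\F(x,t)$. By the optimality condition for a maximum of differentiable convex functions, $\sigma\in\F$ if and only if
\begin{equation}\label{eq:kkt}
g_i(x)\le t\ \text{ for all } i\in\sigma,\qquad\text{and}\qquad 0\in\conv\{\nabla g_i(x):i\in\sigma,\ g_i(x)=t\}.
\end{equation}
Let $t_0=\min_{i\in[n]}g_i(x)$, so that $t_0\le t$, and let
\[
I=\{i:g_i(x)=t_0\}=\{i:d_i(x)=\dist(x,X)\}.
\]
Let $P$ be the set of points of $X$ nearest to $x$. If $y\in P$ and $i\in\tau_y$, then $i\in I$ and $\pi_i(x)=y$. Conversely, if $i\in I$, then $y=\pi_i(x)$ lies in $P$ and $i\in\tau_y$. Therefore the nonempty codewords $\tau_y$, for $y\in P$, partition $I$.

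Suppose that $t_0<t$. Adding or removing a neuron of $I$ does not affect \eqref{eq:kkt}. Thus $\F$ ignores the codeword $\tau_y$ for any $y\in P$, and we add $\F$ in one step.

Suppose that $t_0=t$. The first condition in \eqref{eq:kkt} now says that $\sigma\subseteq I$. For $y\in P$ and $i\in\tau_y$, the gradient
\[
\nabla g_i(x)=2x+2\lambda(x-\pi_\ell(x))+2\mu(x-y)
\]
depends only on $y$. So the second condition depends only on which of the codewords $\tau_y$ meet $\sigma$. It follows that $\F$ is the disjoint union of the boxes $B(\tau_y:y\in Q)$ for certain nonempty $Q\subseteq P$. We add these boxes one at a time, in order of increasing $|Q|$. Every stage is again a simplicial complex.
\end{proof}

\subsection{Boxes and homology}

\begin{lem}\label{lem:steps}
Let $\Gamma\subseteq\Gamma'$ be simplicial complexes, where $\Gamma$ has at least one vertex.
\begin{itemize}
\item[1.] If $\Gamma'\setminus\Gamma$ ignores a neuron, then the inclusion $\Gamma\to\Gamma'$ is a homotopy equivalence.
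\item[2.] Suppose that $\Gamma'\setminus\Gamma=B(\tau_0,\dots,\tau_p)$, and choose $i_a\in\tau_a$ for each $a$. Then $\Gamma'$ is obtained from $\Gamma$ by adding the $p$-simplex $\{i_0,\dots,i_p\}$ and then adding families that ignore $i_p,\dots,i_0$ in turn. Every stage is a simplicial complex.
\end{itemize}
\end{lem}

\begin{proof}
If $\Gamma'\setminus\Gamma$ ignores $i$, it is a union of pairs $\{\sigma,\sigma\cup\{i\}\}$ with $i\notin\sigma$. Removing these pairs in order of decreasing size is a sequence of elementary collapses. This proves Part 1.

For Part 2, let $\mathcal E_a$ consist of those $\sigma$ in the box that meet $\tau_a\setminus\{i_a\}$ and satisfy $\sigma\cap\tau_b=\{i_b\}$ for all $b<a$. This family ignores $i_a$. The simplex $\{i_0,\dots,i_p\}$ and the families $\mathcal E_p,\dots,\mathcal E_0$ partition the box. If a subset of a member of $\mathcal E_a$ lies in the box, then it equals $\{i_0,\dots,i_p\}$ or lies in some $\mathcal E_b$ with $b\ge a$. So the pieces can be added in the stated order.
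\end{proof}

The star $\St(\ell)$ is contractible. By Lemma \ref{lem:steps}, each $p$-box attaches one $p$-cell up to homotopy, and the other steps do not change the homotopy type. This gives the following criterion.

\begin{cor}\label{cor:cells}
In the setting of Theorem \ref{thm:structure}, let $c_p$ be the number of steps that are $p$-boxes. Then $\Delta$ is homotopy equivalent to a CW complex consisting of a base point and $c_p$ further $p$-cells for each $p\ge0$. In particular, for every neuron $\ell$ and every $p$, the family $\Delta\setminus\St(\ell)$ contains at least $\beta_p$ pairwise disjoint $p$-boxes of $C$.
\end{cor}

As an illustration, we recover the known fact that the four codes of Section \ref{sec:background} are not closed convex. The complexes of $D$, $C15$ and $C6$ have Euler characteristic $0$, so $\beta_1\ge1$. In $D$ and $C15$, no face contains two disjoint nonempty codewords. In $C6$, no face outside $\St(4)$ does. The complex of $C10$ has Euler characteristic $-1$, so $\beta_1\ge2$. Its faces outside $\St(5)$ are $12,14,23,34,134,234$, so the only candidates for $1$-boxes are $B(1,2)$, $B(1,34)$ and $B(2,34)$. The last two contain the faces $13$ and $24$ of $\St(5)$, which leaves one box where two are required.

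\section{Classification of homotopy types by codeword weights}\label{sec:weights}

We can now say exactly how much the weight must vary in order to represent a given space. The cost is additive for open sets and multiplicative for closed sets.

\begin{thm}\label{thm:window}
Let $Y$ be a nonempty finite simplicial complex with $\hdim Y=h$, and let $k\le K$.
\begin{itemize}
\item[1.] There is an open convex code $C$ with weights in $[k,K]$ and $\Delta(C)\simeq Y$ if and only if $K\ge k+h$.
\item[2.] There is a closed convex code $C$ with weights in $[k,K]$ and $\Delta(C)\simeq Y$ if and only if $K\ge k(h+1)$.
\end{itemize}
\end{thm}

\begin{proof}
For the existence statements we may assume that $\dim Y=h$. An open convex code with weights in $[k,k+h]$ is constructed in Appendix \ref{app:window}. By Proposition \ref{prop:known}, $Y$ is itself a closed convex code, and its $k$-fold repetition has weights in $[k,k(h+1)]$.

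Suppose that $C$ is open convex with weights in $[k,K]$. In the barycentric subdivision of $\Delta(C)$, delete the vertices corresponding to faces $\sigma\notin C$, in order of increasing $|\sigma|$. When $\sigma$ is deleted, all faces that properly contain it are still present. Its link in the current complex is therefore a join in which one factor is the barycentric subdivision of $\Lk(\sigma)$. This join is contractible by Proposition \ref{prop:known}, so the deletion preserves the homotopy type. What remains is the complex of chains of nonempty codewords, which has dimension at most $K-k$. Hence $\hdim\Delta(C)\le K-k$.

Suppose that $C$ is closed convex with weights in $[k,K]$. If a $p$-box lies in $\Delta(C)$, then the union of its blocks has at least $(p+1)k$ elements and lies in a codeword. So $(p+1)k\le K$, and Corollary \ref{cor:cells} gives $\hdim\Delta(C)\le K/k-1$.
\end{proof}

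\begin{cor}\label{cor:unstable}
An open convex code $C$ with weights in $[k,K]$ is unstable whenever $K<k(\hdim\Delta(C)+1)$. For every $k\ge2$ and every finite complex $Y$ with a noncontractible component, there is an unstable code $C$ with weights at least $k$ and $\Delta(C)\simeq Y$.
\end{cor}

\begin{proof}
The first statement follows from Part 2 of Theorem \ref{thm:window}. For the second, we have $h=\hdim Y\ge1$, so $k+h<k(h+1)$. Apply Part 1 with $K=k+h$.
\end{proof}

The smallest parameters for which the two parts of Theorem \ref{thm:window} differ are $(k,K,h)=(2,3,1)$. These are the parameters of $C15$ and $D$. In the range $K<2k$, the necessity in Part 2 can also be deduced from the Tietze--Nakajima theorem \cite{tietze}, because the union of a closed realization is then locally convex.

\section{Redundancy and the number of neurons}\label{sec:neurons}

We now drop the upper bound on weights and compare $k$ with $n$. We write $m=n/k$, so that each nonempty codeword contains at least a fraction $1/m$ of the neurons. The number $m$ need not be an integer, and $\binom{z}{r}$ means $z(z-1)\cdots(z-r+1)/r!$.

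\subsection{A sharp inequality for closed convex codes}

\begin{thm}\label{thm:lym}
Let $C$ be a closed convex code on $n$ neurons with weights at least $k$, and let $m=n/k$. Then $\Delta(C)$ is homotopy equivalent to a CW complex consisting of a base point and $c_p$ further $p$-cells, where $c_p=0$ for $p>m-2$ and
\[
\sum_{0\le p\le m-2}c_p\Big/\binom{m-1}{p+1}\le1 .
\]
In particular, $\beta_j=0$ for $j>m-2$, and
\begin{equation}\label{eq:lym}
\sum_{0\le j\le m-2}\beta_j\Big/\binom{m-1}{j+1}\le1 .
\end{equation}
\end{thm}

\begin{proof}
As in Lubell's proof of the LYM inequality \cite{lubell}, we add the neurons in a random order. Give the neurons independent exponential arrival times of rate $1/k$, and let $R_t$ be the set of neurons that have arrived by time $t$. Write $\Delta=\Delta(C)$, and let $E_\ell$ be the event that the set of neurons arriving before $\ell$ belongs to $\Delta\setminus\St(\ell)$. This is the event that $R_t$ leaves $\Delta$ at the arrival of $\ell$. The events $E_1,\dots,E_n$ are disjoint, so we may fix $\ell$ with $\Pr(E_\ell)\le1/n$.

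No member of $\Delta\setminus\St(\ell)$ contains $\ell$. Conditioning on the arrival time of $\ell$ therefore gives
\[
\Pr(E_\ell)=\int_0^\infty\frac{e^{-t/k}}{k}\Pr\big(R_t\setminus\{\ell\}\in\Delta\setminus\St(\ell)\big)\,dt
=\frac1k\int_0^\infty\Pr\big(R_t\in\Delta\setminus\St(\ell)\big)\,dt .
\]
The set $R_t$ lies in a given box when it meets each block and contains no neuron outside the blocks. Each block has at least $k$ neurons, so
\[
\Pr\big(R_t\in B(\tau_0,\dots,\tau_p)\big)=e^{-mt}\prod_{a=0}^p\big(e^{|\tau_a|t/k}-1\big)\ \ge\ e^{-mt}(e^t-1)^{p+1}.
\]
Apply Theorem \ref{thm:structure} to $\ell$, and let $c_p$ count the $p$-boxes in the chain. These boxes are disjoint subfamilies of $\Delta\setminus\St(\ell)$. Hence
\begin{equation}\label{eq:integral}
\sum_{p:\,c_p>0}c_pJ_p\le n\Pr(E_\ell)\le1,\qquad\text{where}\quad J_p=m\int_0^\infty e^{-mt}(e^t-1)^{p+1}\,dt .
\end{equation}
If $m\le p+1$, then $J_p=\infty$. If $m>p+1$, the substitution $u=e^{-t}$ gives
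\[
J_p=m\int_0^1u^{m-p-2}(1-u)^{p+1}\,du=\frac{(p+1)!}{(m-1)(m-2)\cdots(m-p-1)}=1\Big/\binom{m-1}{p+1}.
\]
Thus $J_p>1$ whenever $m<p+2$, and \eqref{eq:integral} forces $c_p=0$ for such $p$. The remaining terms of \eqref{eq:integral} give the stated inequality. Corollary \ref{cor:cells} supplies the CW complex, and $\beta_j\le c_j$.
\end{proof}

\begin{cor}\label{cor:hull}
Let $m\ge2$ and $k\ge1$ be integers. The vectors $(\beta_0,\dots,\beta_{m-2})$ of the closed convex codes on $mk$ neurons with weights at least $k$ have as their convex hull the simplex defined by \eqref{eq:lym} and $\beta_j\ge0$. In particular, this convex hull does not depend on $k$, and the largest possible $\beta_j$ is $\binom{m-1}{j+1}$.
\end{cor}

\begin{proof}
By Theorem \ref{thm:lym}, it suffices to attain the vertices of the simplex. For $j\le m-2$, the $j$-skeleton of the simplex on $m$ vertices is homotopy equivalent to a wedge of $\binom{m-1}{j+1}$ spheres of dimension $j$. The full simplex is contractible. Take the $k$-fold repetitions of these codes.
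\end{proof}

\subsection{Sampling and finiteness}

If only the neurons in a set $S$ are observed, one sees the complex $\Delta|_S=\{\sigma\in\Delta:\sigma\subseteq S\}$. The fields of these neurons need not cover the original union. Nevertheless, a random sample has the correct topology in any given range of degrees, once its size exceeds a bound that depends on $n$ only through $n/k$ and does not depend on the ambient dimension.

Recall that a map is \emph{$q$-connected} if, for all base points, it induces bijections on $\pi_i$ for $i<q$ and a surjection on $\pi_q$. Such a map induces isomorphisms on homology in degrees less than $q$. Attaching a cell of dimension greater than $q$ gives a $q$-connected inclusion, and compositions of $q$-connected maps are $q$-connected.

\begin{thm}\label{thm:sample}
Let $C$ be a closed convex code on $n$ neurons with weights at least $k$, and let $m=n/k$ and $\Delta=\Delta(C)$. Let $q\ge1$ be an integer and let $0<\eta<1$. Let $S$ be the set of neurons obtained in
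\[
s\ \ge\ 12\,q\,m\ln(2m)+2m\ln(1/\eta)
\]
independent uniform draws from $[n]$. With probability at least $1-\eta$, the inclusion $\Delta|_S\to\Delta$ is $q$-connected.
\end{thm}

\begin{proof}
Condition on the first draw $\ell$, and fix a chain for $\ell$ as in Theorem \ref{thm:structure}. For each step $\F$ that is not a box, fix a nonempty codeword $\tau(\F)$ that it ignores. Call $S$ \emph{good} if
\begin{itemize}
\item[(i)] $S$ meets every block of every $p$-box in the chain with $p\le q$, and
\item[(ii)] $S$ meets $\tau(\F)$ whenever a non-box step $\F$ contains a set $\sigma\subseteq S$ with $|\sigma|\le q$.
\end{itemize}

\emph{The sample is good with probability at least $1-\eta$.} Each $p$-box contains at least $k^{p+1}$ sets of size $p+1$, so the chain has at most $m^{p+1}/(p+1)!$ such boxes. Condition (i) therefore concerns at most $\sum_{p\le q}m^{p+1}/p!\le e\,m^{q+1}$ blocks. Each block is missed by the last $s-1$ draws with probability at most $(1-1/m)^{s-1}$.

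For (ii) we use the counting argument familiar from sample compression \cite{lw}. A set $\sigma$ as in (ii) is nonempty and does not contain $\ell$, so it is the set of values at $r$ of the last $s-1$ positions, for some $1\le r\le q$. There are at most $(es/q)^q$ choices of positions. The values at the chosen positions determine $\sigma$, and hence $\tau(\F)$. The other $s-1-r$ draws all miss this codeword with probability at most $(1-1/m)^{s-1-r}$. So $S$ fails to be good with probability at most
\[
\big((es/q)^q+e\,m^{q+1}\big)\,e^{-(s-1-q)/m}.
\]
The inequality $eu\le e^u$, with $u=s/(2mq)$, gives $(es/q)^q\le(2m)^qe^{s/(2m)}$. Also $e\,m^{q+1}\le(2m)^{2q}$ and $2e^{q+1}\le16^q\le(2m)^{4q}$. The failure probability is thus at most $(2m)^{6q}e^{-s/(2m)}\le\eta$.

\emph{A good sample gives a $q$-connected inclusion.} Put $\Gamma=\Delta|_S$ and consider the chain
\[
\Gamma\subseteq\Gamma\cup\Delta_0\subseteq\Gamma\cup\Delta_1\subseteq\dots\subseteq\Gamma\cup\Delta_L=\Delta .
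\]
We show that each inclusion is $q$-connected. If a family $\F\subseteq\Delta$ ignores a neuron of $S$, then so does $\F\setminus\Gamma=\{\sigma\in\F:\sigma\not\subseteq S\}$. Since $\Delta_0$ ignores $\ell\in S$, the first inclusion is a homotopy equivalence by Lemma \ref{lem:steps}. For a later step $\F$ there are four cases.

If $\F$ is a box whose blocks all meet $S$, apply Part 2 of Lemma \ref{lem:steps} to the original chain, with every $i_a\in S$. The simplex $\{i_0,\dots,i_p\}$ is already in $\Gamma$, and the other pieces ignore neurons of $S$. So the inclusion is a homotopy equivalence.

If $\F$ is a $p$-box with a block that misses $S$, then $\F$ is disjoint from $\Gamma$, and $p>q$ by (i). The inclusion is $q$-connected by Lemma \ref{lem:steps}.

If $\F$ is not a box and $\tau(\F)$ meets $S$, then $\F$ ignores a neuron of $S$, and the inclusion is a homotopy equivalence.

Finally, suppose that $\F$ is not a box and $\tau(\F)$ misses $S$. Choose $i\in\tau(\F)$. First add the simplices $\sigma\cup\{i\}$ with $\sigma\in\F$ and $\sigma\subseteq S$, in order of increasing size. By (ii), they all have dimension greater than $q$. Their proper faces are present when needed: a set $\rho\subseteq\sigma$ lies in $\Gamma$, and if $\rho\cup\{i\}$ did not appear before the step $\F$, then it lies in $\F$, and so does $\rho$. The rest of the step is $\{\sigma\in\F:\sigma\not\subseteq S\cup\{i\}\}$, which ignores $i$. So this inclusion is also $q$-connected.
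\end{proof}

A bound on the number of cells does not bound, for example, the torsion in homology. Theorem \ref{thm:sample} gives the stronger conclusion.

\begin{thm}\label{thm:finite}
Fix $M\ge1$. As $C$ ranges over all closed convex codes in which every nonempty codeword contains at least a fraction $1/M$ of the neurons, the complexes $\Delta(C)$ have only finitely many homotopy types.
\end{thm}

\begin{proof}
Let $h=\lfloor M\rfloor$. By Theorem \ref{thm:lym}, each such complex $\Delta$ has $\hdim\Delta\le h$. By Theorem \ref{thm:sample} with $\eta=1/2$, it receives an $(h+1)$-connected map from a complex $\Gamma$ whose number of vertices is bounded in terms of $M$. There are finitely many such $\Gamma$ up to isomorphism, so it suffices to show that $\Gamma$ determines the homotopy type of $\Delta$.

Let $\iota:\Gamma\to\Delta$ and $\iota':\Gamma\to\Delta'$ be two such maps. For every $Z$ with $\hdim Z\le h$, both induce bijections on homotopy classes of maps from $Z$ \cite[Section 7.6]{spanier}. Taking $Z=\Delta$ gives $g:\Delta\to\Gamma$ with $\iota g\simeq\mathrm{id}$. Then $\iota'g$ induces a bijection $[Z,\Delta]\to[Z,\Delta']$ for all such $Z$. Surjectivity for $Z=\Delta'$ gives a right homotopy inverse of $\iota'g$, and injectivity for $Z=\Delta$ shows that it is also a left homotopy inverse.
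\end{proof}

For $M=3$, Theorem \ref{thm:lym} leaves exactly four types: one, two or three points, and the circle.

\subsection{Open convex codes}

Theorems \ref{thm:lym} and \ref{thm:finite} both fail for open sets. We use Gale's lemma \cite{gale}: for $j\ge0$ and $k\ge1$, there is a list of $2k+j$ nonzero vectors $v_i\in\R^{j+1}$ such that every $x\ne0$ has $\langle v_i,x\rangle>0$ for at least $k$ indices $i$. Let $G(j,k)$ be the code of the open halfspaces $\{x:\langle v_i,x\rangle>0\}$ for such a list. Their union is $\R^{j+1}\setminus\{0\}$, so $\Delta(G(j,k))$ is homotopy equivalent to the $j$-sphere. The codewords of $x$ and $-x$ are disjoint, so the weights lie in $[k,k+j]$.

\begin{thm}\label{thm:open}\leavevmode
\begin{itemize}
\item[1.] Let $j\ge0$ and $k\ge1$. The least number of neurons in a code with weights at least $k$ and $\beta_j\ne0$ is $2k+j$ for open convex codes, and $(j+2)k$ for closed convex codes.
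\item[2.] For every $N\ge2$, there is an open convex code with $\beta_{N-2}=2N-1$ in which every nonempty codeword contains at least one ninth of the neurons.
\end{itemize}
\end{thm}

\begin{proof}
For closed codes, the lower bound is in Theorem \ref{thm:lym}, and it is attained by Corollary \ref{cor:hull} with $m=j+2$. For open codes, $G(j,k)$ has $2k+j$ neurons. Conversely, let $C$ be open convex with weights at least $k$ and $\beta_j\ne0$. By Theorem \ref{thm:window}, some codeword $\sigma$ has $|\sigma|\ge k+j$. If every nonempty codeword met $\sigma$, then the union of a realization would equal $\bigcup_{i\in\sigma}U_i$. This set is star-shaped, which contradicts $\beta_j\neq0$. So some nonempty codeword is disjoint from $\sigma$, and $n\ge2k+j$.

Part 2 is proved in Appendix \ref{app:betti}.
\end{proof}

Taking $k\ge j$ shows that every sphere occurs for open convex codes with $n/k\le3$. For closed convex codes with $n/k\le9$, inequality \eqref{eq:lym} gives $\sum_j\beta_j\le\binom84=70$, and this value is attained. Table \ref{table} collects the comparison.

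\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & Open convex & Closed convex\\ \hline\hline
Least maximum weight for a type of homotopy dimension $h$ & $k+h$ & $k(h+1)$\\ \hline
Least number of neurons for $\beta_j\ne0$ & $2k+j$ & $(j+2)k$\\ \hline
Largest value of $\sum_j\beta_j$ when $n/k\le9$ & unbounded & $70$\\ \hline
Number of homotopy types when $n/k\le3$ & infinite & $4$\\ \hline
\end{tabular}
\caption{Codes on $n$ neurons with weights at least $k$, realized in any dimension. In the last two rows, both $n$ and $k$ vary.}\label{table}
\end{table}

\subsection{Discussion on unstable codes}

For $(j,k)=(1,2)$, the vertices of a regular pentagon satisfy Gale's lemma, and the resulting code is exactly $C15$. The concurrent lines noticed in \cite{gp} appear here as the boundaries of five halfplanes, and the hole is their common point. By Theorem \ref{thm:open}, $G(j,k)$ is unstable whenever $j\ge1$ and $k\ge2$. The code $C15$ is the first member of this family, corresponding to the inequality $5<6$.

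Our results also give a necessary condition on the codewords that must be added to repair an unstable code. If $C$ has maximum weight $K$ and $\hdim\Delta(C)=h$, then every closed convex code with the same complex contains a nonempty codeword of weight at most $K/(h+1)$.

This can be far below every weight in $C$. For $j\ge1$, the code $G(j,j+1)$ has $3j+2$ neurons, and more than a third of them occur in each nonempty codeword. Here $K/(h+1)\le(2j+1)/(j+1)<2$. So every closed convex code with the same complex has a codeword consisting of a single neuron. By Part 3 of Proposition \ref{prop:known}, the code is still unstable after all faces with two or more elements have been added to it.

In view of Corollary \ref{cor:hull} and Theorem \ref{thm:finite}, we ask whether repetition is optimal for every homotopy type.

\begin{ques}\label{ques}
Let $C$ be a closed convex code on $n$ neurons with weights at least $k$. Is $\Delta(C)$ homotopy equivalent to a simplicial complex with at most $n/k$ vertices?
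\end{ques}

\section{Conclusion and future research}\label{sec:conclusion}

We showed that the complex of a closed convex code is built, up to homotopy, from cells indexed by families of pairwise disjoint codewords. This gave a sharp inequality for Betti numbers in terms of $n/k$, a sampling theorem and a finiteness theorem. Together with a construction of open realizations, it also gave a complete classification of the homotopy types of open and of closed convex codes with weights in a given interval.

Several problems remain besides Question \ref{ques}. Does equality in \eqref{eq:lym} force $C$ to be the repetition of a skeleton of a simplex? What is the largest $\beta_j$ when $n/k$ is not an integer? What is the infimum of the ratios $n/k$ at which open convex codes have unbounded total Betti number? How does Theorem \ref{thm:window} change if the ambient dimension is fixed?

\appendix

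\section{Construction of open convex codes with weights in $[k,k+h]$}\label{app:window}

The construction uses $k+h$ families of pairwise disjoint sets, such that each point of the union is missed by at most $h$ of the families. This pattern is familiar from Ostrand's covers in dimension theory \cite{ostrand}. Here the sets must also be convex.

\begin{prop}
Let $Y$ be a finite simplicial complex of dimension $h\ge0$, and let $k\ge1$. There is an open convex code $C$ with weights in $[k,k+h]$ and $\Delta(C)\simeq Y$.
\end{prop}

\begin{proof}
Let $[N]$ be the vertex set of $Y$, and define the open convex sets
\[
\Omega=\Big\{x\in\R^N:\sum_{i\in\rho}x_i<0\text{ for every }\rho\subseteq[N]\text{ with }\rho\notin Y\Big\},\qquad V_i=\{x\in\Omega:x_i>0\}.
\]
For $x\in\Omega$, the indices of the positive coordinates form a face of $Y$. Conversely, for $\sigma\in Y$, the point with coordinates $1$ on $\sigma$ and $-N$ elsewhere lies in $\Omega$. So the nerve of the $V_i$ is $Y$, and $X=\bigcup_iV_i$ is homotopy equivalent to $Y$.

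For $t\in[k+h]$ and $i\in[N]$, define the nonempty open convex set
\[
U_{t,i}=\{x\in V_i:\ t^ix_i>t^rx_r\text{ for all }r\ne i\}.
\]
Fix $x\in X$ and $t$. The point $x$ lies in exactly one of $U_{t,1},\dots,U_{t,N}$ if $\max_rt^rx_r$ is attained once, and in none of them otherwise. This maximum is positive, and its logarithm is the value at $u=\ln t$ of
\[
\varphi(u)=\max_{r:\,x_r>0}(ru+\ln x_r).
\]
The function $\varphi$ is the maximum of at most $h+1$ affine functions with distinct slopes. It has at most $h$ breakpoints, and the maximum is attained more than once only at these points. Hence $x$ lies in at least $k$ and at most $k+h$ of the sets $U_{t,i}$. In particular their union is $X$, and their code has the required properties.
\end{proof}

\section{Construction of open convex codes with large Betti numbers}\label{app:betti}

\begin{proof}[Proof of Part 2 of Theorem \ref{thm:open}]
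Let $X\subset\R^N$ be the set of points with at least two nonzero coordinates. It deformation retracts onto an $(N-1)$-sphere with $2N$ points removed. So it is homotopy equivalent to a wedge of $2N-1$ spheres of dimension $N-2$.

Let $r\ge1$ and $w=2r+N-1$. By Gale's lemma, there are $v_1,\dots,v_w\in\R^N$ such that every nonzero vector has positive inner product with at least $r$ of them. For $A\subseteq[N]$, let $x_A$ be obtained from $x$ by setting the coordinates outside $A$ to zero. For $A\subseteq[N]$ and $a,b\in[w]$, define
\[
U_{A,a,b}=\{x\in\R^N:\ \langle v_a,x_A\rangle>0,\ \langle v_b,x_{[N]\setminus A}\rangle>0\}.
\]
Each of these sets is open, convex and contained in $X$. Discard the empty ones, leaving $n\le2^Nw^2$ neurons.

Let $x\in X$, and fix two indices at which $x$ is nonzero. Half of the sets $A$ contain exactly one of these indices. For each such $A$, both $x_A$ and $x_{[N]\setminus A}$ are nonzero, so $x\in U_{A,a,b}$ for at least $r^2$ pairs $(a,b)$. Thus the sets cover $X$, and their code has weights at least $k=2^{N-1}r^2$. Finally,
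\[
n/k\le2\Big(2+\frac{N-1}{r}\Big)^2\le9
\]
when $r$ is large.
\end{proof}

\section{Closed realizations with no small convex cover}\label{app:kneser}

The idea of encoding a graph by denting the edges of a polytope is due to Kojman, Perles and Shelah \cite{kps}; see \cite[Section 3]{cibulka} for a polyhedral version. We apply it to Kneser graphs.

\begin{prop}
For every $k\ge1$, there are $3k$ closed convex sets whose code has weights at least $k$ and whose union is not a union of fewer than $k+2$ convex sets.
\end{prop}

\begin{proof}
Let $\Sigma$ be the simplex with one vertex $e_v$ for each $k$-subset $v$ of $[3k]$, and with barycentric coordinates $x_v$. For disjoint $k$-subsets $u$ and $v$, put
\[
H(u,v)=\{x\in\Sigma:\ x_v\le1-x_u-x_v\}.
\]
Given $i\in[3k]$, order each pair of disjoint $k$-subsets as $(u,v)$ in such a way that $i\notin v$, and let $U_i$ be the intersection of the resulting sets $H(u,v)$. Let $X=\bigcup_iU_i$. Then $X\subseteq H(u,v)\cup H(v,u)$ for every disjoint pair.

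Let $x\in X$. If $x$ lies in every $H(u,v)$, then it lies in every $U_i$. If $x\notin H(u,v)$, then $x\in H(v,u)$, so $x_v>1-x_u-x_v\ge x_u$. Hence $x_v$ is the unique largest coordinate of $x$. All the sets $H(\cdot,\cdot)$ that omit $x$ therefore have the same second argument $v$, and $x\in U_i$ for each $i\in v$. So the weights are at least $k$.

Each vertex $e_v$ lies in $U_i$ for $i\in v$. For disjoint $u$ and $v$, the midpoint of $e_u$ and $e_v$ lies in neither $H(u,v)$ nor $H(v,u)$, so it is not in $X$. A cover of $X$ by convex subsets thus gives a proper coloring of the Kneser graph of $k$-subsets of $[3k]$. By Lov\'asz's theorem \cite{lovasz}, this graph has chromatic number $k+2$.
\end{proof}

\end{document}
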